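# Linear Cheeger Inequalities Come from Trees: A Converse to Spectral Modification

Claude

*Autonomous unpublished manuscript*

## Abstract

Koutis and Le showed that eliminating the internal vertices of a low-diameter cut-approximating tree produces a graph, called a spectral maximizer, whose generalized eigenvalues nearly match its generalized conductances. We ask whether a graph can have this property for any other reason, and show that it cannot. Suppose that $\phi(H,B)\le\beta\,\lambda_2(H,B)$ for every graph $B$. Then a single tree approximates all cuts of $H$ within a factor $2^{O(\beta^3)}$, whatever the size and the weights of $H$. Moreover, $H$ is spectrally similar to one of its own spectral maximizers, within a factor that depends only on $\beta$. In both statements a factor $2^{\Omega(\beta)}$ is necessary. We obtain a structural characterization of the graphs with a linear generalized Cheeger inequality, and a linear $k$-way Cheeger inequality for them that does not depend on $k$.

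## 1 Introduction

Spectral partitioning replaces a minimization over cuts by a minimization over vectors. On some graphs this loses only a constant factor, no matter which demands the cut is asked to separate. Expanders are the standard example. On others, such as paths, the loss is linear in the number of vertices.

Koutis and Le [1] proved that a small loss is compatible with any cut structure. They start from a shallow tree that approximates the cuts of a graph and eliminate its internal vertices. The result has similar cuts and a polylogarithmic loss.

The tree appears there as a means of construction, and the inequality that it delivers does not mention trees. This paper shows that the tree can be recovered from the inequality. Up to constant factors, every graph on which the spectral relaxation has constant loss is obtained by eliminating the internal vertices of a tree.

## 2 From Inequalities to Trees: Overview and Context

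### 2.1 Similarity and the Cheeger Gap

Throughout, $H=(V,E,w)$ is a connected weighted graph on $n\ge2$ vertices, and $vol(S)$ is the sum of the weighted degrees in $S$. For a graph $G$ with Laplacian $L_G$, let
$$\mathcal R_p(G,x)=\sum_{uv}w_{uv}|x_u-x_v|^p,\qquad \mathcal R(G,x)=\mathcal R_2(G,x)=x^TL_Gx .$$
We write $G\preceq H$ if $\mathcal R(G,x)\le\mathcal R(H,x)$ for all $x$. The graphs are **$\sigma$-spectrally similar** if $G\preceq H\preceq\sigma G$ after scaling one of them.

For a nonempty graph $B$ on $V$, let
$$\phi(H,B)=\min_S\frac{cut_H(S)}{cut_B(S)},\qquad \lambda_2(H,B)=\min_x\frac{\mathcal R(H,x)}{\mathcal R(B,x)},$$
where the denominators are required to be positive. The **Cheeger gap** of $H$ is $gap(H)=\sup_B\phi(H,B)/\lambda_2(H,B)\ge1$. By scaling $B$, we see that $gap(H)\le\beta$ if and only if
$$cut_B(S)\le cut_H(S)\text{ for all }S\quad\Longrightarrow\quad B\preceq\beta H.\tag{1}$$

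### 2.2 Two Examples

A graph of conductance $\phi$ has gap at most $8/\phi$ [2]. Its cuts are approximated within $1/\phi$ by a star whose edge weights are the degrees.

Now take a complete binary tree whose edge weights double at each step from the root towards the leaves, and eliminate its internal vertices. The conductance of the resulting graph tends to zero with the depth. Its gap is nevertheless at most $35$, by Theorem 3.2 below. So deep trees can also produce a bounded gap. We will replace the diameter, which is the parameter used in [1], by a depth that counts an edge only when it restricts the flow arriving from above.

### 2.3 Contributions and Perspective

Our main contribution is a **dimension-free converse** to [1]. Cut-approximating trees originate with Räcke [3]. Räcke and Shah [4] obtained quality $O(\log n\log\log n)$, and Hajiaghayi [5] recently showed that the worst-case quality is $\Theta(\log n)$. Under a bound on the Cheeger gap we remove the dependence on $n$ altogether. Spectral approximation by trees has been studied for preconditioning [6], where the general bounds also grow with $n$.

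We build the tree by contracting well-linked sets, as in expander hierarchies [7]. Such hierarchies lose a factor at every level. We use sets whose contraction loses nothing, and the difficulty is to show that one exists. For this we choose a flow that maximizes an electrical energy minus an entropy. Its second-order optimality condition yields a Markov operator that smooths functions while barely moving them. The last step, which applies the powers of an operator to minimal sparse sets, borrows from Kun's decomposition of sofic approximations into expanders [8].

Our second contribution is a **tree modification** procedure that turns cut approximation into spectral approximation. The third is an **exponential lower bound**. It gives graphs of gap $O(\log\log n)$ on which every tree loses $\Omega(\log^{1/3}n)$.

## 3 Cheeger Gaps, Cut Approximators and Spectral Maximizers

We state the results first. Their proofs are in Section 3.4, except for that of Theorem 3.2, which occupies Section 4.

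### 3.1 Definitions of Tree Objects

**Definition 3.1 (Steiner Tree).** A Steiner tree $T$ is a rooted weighted tree on $V\cup I$ in which every vertex of $V$ is a leaf. An edge $t$ has weight $c_t>0$, and $S_t$ is the set of vertices of $V$ below it. For $S\subseteq V$, let $cut^*_T(S)=\min_{J\subseteq I}cut_T(S\cup J)$. The **Schur complement** $Sc(T)$ is the graph on $V$ with
$$\mathcal R(Sc(T),x)=\min\{\mathcal R(T,y): y|_V=x\}.$$

Clearly $cut_{Sc(T)}\le cut^*_T$. Truncation to $[0,1]$ shows that $cut_T^*(S)$ is also the minimum of $\mathcal R_1(T,y)$ over integer-valued extensions $y$ of $1_S$.

A graph $B$ on nodes of $T$ **routes in $T$ with congestion $K$** if, for each $t$, the edges of $B$ whose tree paths contain $t$ have total weight at most $Kc_t$. This implies $\mathcal R_1(B,y)\le K\mathcal R_1(T,y)$ for all $y$.

**Definition 3.2 (Cut Approximator and Spectral Maximizer [1]).** A Steiner tree $T$ is an $\alpha$-cut approximator for $H$ if $c_t=cut_H(S_t)$ for every $t$ and $cut^*_T\le\alpha\, cut_H$. The graph $Sc(T)$ is then a spectral maximizer of $H$.

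The graph $H$ routes in such a tree with congestion $1$, so $cut_H\le cut_T^*$.

**Definition 3.3 (Bottleneck Depth).** An edge on a downward path is a bottleneck of that path if no earlier edge of the path is lighter. The bottleneck depth of a rooted tree is the largest number of bottlenecks on a downward path, which may start at any node. A tree is **dyadic** if its weights are integer powers of two.

### 3.2 The Structure of Graphs with Bounded Gap

**Theorem 3.1 (Cut Structure).** *If $gap(H)\le\beta$, then $H$ has a $2^{O(\beta^3)}$-cut approximator.*

**Theorem 3.2 (Spectral Structure).** *There are functions $h(\beta)$ and $\sigma(\beta)$ such that every graph $H$ with $gap(H)\le\beta$ is $\sigma(\beta)$-spectrally similar to*

*(i) the Schur complement of a dyadic Steiner tree of bottleneck depth at most $h(\beta)$, and*

*(ii) the spectral maximizer given by a $\sigma(\beta)$-cut approximator of $H$.*

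*Conversely, if $H$ is $\sigma$-spectrally similar to the Schur complement of a dyadic Steiner tree of bottleneck depth $h$, then $gap(H)\le7h5^h\sigma$.*

Thus a family of graphs has bounded gap exactly when it lies within bounded spectral distance of Schur complements of dyadic trees of bounded bottleneck depth.

**Theorem 3.3 (Exponential Loss).** *For every integer $J\ge1$ there is a graph $H$ with $gap(H)=O(J)$ such that every $\alpha$-cut approximator of $H$ has $\alpha=\Omega(2^J)$. The same bound on $\alpha$ holds if $H$ is $\alpha$-spectrally similar to the Schur complement of any Steiner tree.*

**Remark.** Theorem 3.1 is therefore optimal up to the power of $\beta$ in the exponent. Our bound on $\sigma(\beta)$ is triply exponential, and is far from the lower bound. Both structure theorems are existential, and we make no claim about running time.

### 3.3 A Linear Higher-order Cheeger Inequality

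Let $\lambda_k$ be the $k$-th smallest eigenvalue of the normalized Laplacian of $H$. In general graphs, the guarantee for the conductance of $k$ disjoint sets is $\sqrt{\lambda_k}$ times a factor that grows with $k$ [9, 10]. A bound on the gap, which concerns only two-way cuts, removes both the square root and this factor.

**Corollary 3.1.** *If $gap(H)\le\beta$, then for every $k\le n$ there are $k$ disjoint nonempty sets $S_i$ with $cut_H(S_i)\le2^{O(\beta^3)}\lambda_k\,vol(S_i)$.*

### 3.4 Proofs

Say that $H$ is **$\beta$-roundable** if for every $x\in\mathbb R^V$ there is a set $Y$ with
$$\{x\ge1\}\subseteq Y\subseteq\{x>0\},\qquad cut_H(Y)\le\beta\,\mathcal R(H,x).$$

**Lemma 3.1.** *If $gap(H)\le\beta$, then $H$ is $\beta$-roundable.*

*Proof.* We may assume that $\{x\ge1\}$ and $\{x\le0\}$ are nonempty. Decompose a maximum flow between them into paths. Let $B$ join the ends of each path by an edge whose weight is the flow on that path. Then $cut_B\le cut_H$, so the flow value is at most $\mathcal R(B,x)\le\beta\mathcal R(H,x)$. Take $Y$ to be a minimum cut. □

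Fix $\beta\ge1$ and set
$$b=22\beta,\qquad \psi=1000b^2,\qquad \varepsilon=\frac1{2500\psi},\qquad \gamma=\frac{e^{-b/\varepsilon-2}}{\psi}.$$
Note that $1/\gamma=2^{O(\beta^3)}$. Define
$$r_v=\gamma\, vol(v),\qquad g(S)=cut_H(S)+r(S),\qquad \mathcal E(x)=\mathcal R(H,x)+\sum_vr_vx_v^2,$$
and let $\Gamma=(L_H+\mathrm{diag}(r))^{-1}$. The next lemma is Maz'ya's truncation argument [11].

**Lemma 3.2.** *Let $H$ be $\beta$-roundable, and let $\mu\ge0$ satisfy $\mu(S)\le g(S)$ for all $S$. Then $\sum_v\mu_vx_v^2\le b\,\mathcal E(x)$ for all $x$, and $\mu^T\Gamma\mu\le b\,\mu(V)$.*

*Proof.* We may assume $x\ge0$. For $k\in\mathbb Z$, round $x^{(k)}=\min\{1,(2^{1-k}x-1)_+\}$ to a set $Y_k$. Then $\{x\ge2^k\}\subseteq Y_k\subseteq\{x>2^{k-1}\}$. Comparing edge by edge gives $\sum_k4^{k-1}\mathcal R(H,x^{(k)})\le\mathcal R(H,x)$. Hence
$$\sum_v\mu_vx_v^2\le\sum_k4^{k+1}g(Y_k)\le16\beta\,\mathcal R(H,x)+\frac{64}3\sum_vr_vx_v^2\le b\,\mathcal E(x).$$
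For $x=\Gamma\mu$, Cauchy–Schwarz gives $(\mu^T\Gamma\mu)^2\le\mu(V)\,b\,\mathcal E(x)=b\,\mu(V)\,\mu^T\Gamma\mu$. □

Call $C\subseteq V$ a **core** if $|C|\ge2$ and every partition of $C$ into nonempty sets $A,A'$ has $\max\{g(A),g(A')\}\ge g(C)$. The set $C=V$ is allowed.

**Lemma 3.3 (Existence of a Core).** *Every connected $\beta$-roundable graph with at least two vertices has a core.*

*Proof.* Suppose not. Then

$(*)$ every set with at least two vertices splits into two sets, each with a smaller value of $g$.

Scale the weights so that $r(V)=1$.

**Step 1: an extremal flow.** Consider the flows $\theta$ on $E$ with $|\theta_e|\le w_e$ for which $\mu=r+\mathrm{div}\,\theta$ is nonnegative, where $\mathrm{div}$ denotes net outflow. Every such $\mu$ has $\mu(V)=1$ and $\mu(S)\le g(S)$. On this compact convex set, maximize the continuous function
$$\Phi(\theta)=\mu^T\Gamma\mu-\frac12\sum_e\frac{\theta_e^2}{w_e}-2\varepsilon\sum_v\mu_v\ln\frac{\mu_v}{r_v}.$$
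Fix a maximizer, and let $F$ be the set of edges with $|\theta_e|=w_e$. We have $\Phi(\theta)\ge\Phi(0)\ge0$. Both subtracted terms are nonnegative, and the first term is at most $b$ by Lemma 3.2. Therefore
$$w(F)\le2b,\qquad \sum_v\mu_v\ln\frac{\mu_v}{r_v}\le\frac b{2\varepsilon}.\tag{2}$$
Also $\mu>0$ everywhere. Otherwise, replacing $\theta$ by $(1-s)\theta$ would gain order $s\ln(1/s)$ at a zero of $\mu$, and lose only $O(s)$ in the other terms.

**Step 2: a smoothing operator.** Let $\zeta$ be any flow supported on $E\setminus F$, and let $\xi=\mathrm{div}\,\zeta$. Then $\theta+s\zeta$ is admissible for small $|s|$. The second derivative of $\Phi$ in this direction is nonpositive, so
$$\xi^T\Gamma\xi\le\frac12\sum_e\frac{\zeta_e^2}{w_e}+\varepsilon\sum_v\frac{\xi_v^2}{\mu_v}.\tag{3}$$
Let $L'$ be the Laplacian of $(V,E\setminus F,w)$, let $M=\mathrm{diag}(\mu)$, and put $\Pi=(M+2\varepsilon L')^{-1}M$. The inverted matrix is strictly diagonally dominant with nonpositive off-diagonal entries. So $\Pi$ is entrywise nonnegative, and $\Pi\mathbf 1=\mathbf 1$.

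We claim that for every $x$, the vector $y=\Pi x$ satisfies
$$\Lambda:=2y^TL'y+\frac1\varepsilon\sum_v\mu_v(x_v-y_v)^2\le\mathcal E(x).\tag{4}$$
Take $\zeta_{uv}=2w_{uv}(y_u-y_v)$ on $E\setminus F$, so that $\xi=2L'y=M(x-y)/\varepsilon$. The right side of (3) equals $\Lambda$. So does $\xi^Tx=\xi^Ty+\xi^T(x-y)$. Cauchy–Schwarz gives $\Lambda^2\le(\xi^T\Gamma\xi)\,\mathcal E(x)\le\Lambda\,\mathcal E(x)$, which proves (4).

**Step 3: minimal dense sets.** Let $U=\{v:\psi\mu_v\le g(\{v\})\}$. A vertex outside $U$ has $\ln(\mu_v/r_v)>b/\varepsilon+2$. The vertices of $U$ contribute at least $-1$ to the entropy in (2), since $z\ln z\ge-1$. It follows that $\mu(U)\ge1/2$.

We now shrink $U$ in stages. Call $S\subseteq V$ *dense* if $\psi\mu(S\cap U)>g(S)$ for the current $U$. Singletons are never dense. While a dense set exists, choose a dense $S_i$ that minimizes $m_i=\mu(S_i\cap U)$. Let $\nu_i$ be the restriction of $\mu$ to $S_i\cap U$, and delete $S_i$ from $U$.

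At the end $V$ is not dense, so $\sum_im_i\ge1/2-1/\psi\ge1/4$. The sets $C_i=S_i\setminus\bigcup_{j<i}S_j$ are disjoint, and $C_i$ supports $\nu_i$. Every edge leaving some $C_i$ leaves some $S_j$, so
$$\sum_ig(C_i)\le2\sum_ig(S_i)\le2\psi.\tag{5}$$

We claim that $\frac\psi2\nu_i(A)\le g(A)$ for all $A\subseteq V$. Measure mass by $\mu(\cdot\cap U)$, with $U$ as it was when $S_i$ was chosen. If $A$ has mass less than $m_i$, it is not dense and the claim holds. Otherwise apply $(*)$ repeatedly, keeping the part of larger mass, until the current set $A'$ is a singleton or has mass less than $m_i$. Then $A'$ is not dense and has mass at least $m_i/2$. Hence $g(A)\ge g(A')\ge\psi m_i/2$, as claimed. Lemma 3.2 now gives
$$\sum_v\nu_i(v)y_v^2\le\frac{2b}\psi\,\mathcal E(y)\quad\text{for all }y.\tag{6}$$

**Step 4: the contradiction.** Put $x_i^k=\Pi^k1_{C_i}$ and $e_k=\sum_i\mathcal E(x_i^k)$. For each $k$, these functions are nonnegative and sum to at most $1$. So the edges of $F$ and the terms $r_vx_v^2$ contribute at most $2w(F)+1\le5b$ to $e_k$. By (4) and (5),
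$$e_0\le2\psi,\qquad e_{k+1}\le e_k/2+5b.$$
Let $k$ be the first index with $e_k\le20b$. Then $e_{j+1}\le\frac34e_j$ for $j<k$.

For a family of functions $X=(x_i)$, use the seminorm $\|X\|^2=\sum_{i,v}\nu_i(v)x_i(v)^2$. Write $X^j=(x_i^j)$. We have $\|X^0\|^2=\sum_i m_i\ge1/4$, while (6) gives $\|X^k\|^2\le40b^2/\psi=1/25$. But $\nu_i\le\mu$, so (4) gives
$$\|X^0-X^k\|\le\sum_{j<k}\sqrt{\varepsilon e_j}\le\frac{\sqrt{2\varepsilon\psi}}{1-\sqrt3/2}<\frac14 .$$
This contradicts the triangle inequality, since $1/5+1/4<1/2$. □

*Proof (of Theorem 3.1).* Suppose that a cut splits a core $C$ into $A$ and $A'$, named so that $g(A')\ge g(C)$. This inequality rearranges to
$$w(A,A')\ge w(A,V\setminus C)+\gamma\,vol(A).$$
So moving $A$ to the side of $A'$ lowers the cut by at least $\gamma\,vol(A)$.

It follows that the contracted graph $H/C$, with loops discarded, is still $\beta$-roundable. Indeed, lift $x$ from $H/C$ to $H$ and round it to $Y$. If $Y$ splits $C$, then the value of $x$ on $C$ lies in $(0,1)$, so the move above is permitted.

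By Lemmas 3.1 and 3.3, we can therefore contract cores, each defined in the current graph, until one vertex remains. Let $T$ record the contractions, so that the children of a new vertex are the members of its core. Give the edge above a vertex the degree of that vertex as its weight. This degree equals $cut_H(S_t)$.

Given $S\subseteq V$, follow the contractions. Make the move whenever the current cut splits the core, and put the new vertex on the side that then contains the core. The tree edges that are cut are exactly those above moved vertices. The graph cut falls from $cut_H(S)$ to zero, so their total weight is at most $cut_H(S)/\gamma$. □

*Proof (of Corollary 3.1).* Let $T$ be an $\alpha$-cut approximator, and fix $\eta>\alpha\beta\lambda_k$. Call a connected set $W$ of tree nodes *sparse* if $cut_T(W)<\eta\,vol(W\cap V)$. Since $cut_H(W\cap V)\le cut_T(W)$, it suffices to find $k$ disjoint sparse sets, let $\eta$ decrease to $\alpha\beta\lambda_k$, and apply Theorem 3.1.

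For subtrees of a tree, the packing number equals the hitting number. So if there are no $k$ disjoint sparse sets, a set $Z$ of at most $k-1$ nodes meets every sparse set. By max-flow min-cut, $T$ then carries a flow that sends $\eta\,vol(v)$ units from every $v\in V$ into $Z$. Let $\mu_z(v)$ be the amount sent from $v$ to $z$, and discard any $z$ that receives nothing.

Define $B$ by $w_B(u,v)=\sum_z\mu_z(u)\mu_z(v)/\mu_z(V)$. Then
$$cut_B(S)\le\sum_z\min\{\mu_z(S),\mu_z(V\setminus S)\}\le cut_T^*(S)\le\alpha\,cut_H(S),$$
so $B\preceq\alpha\beta H$. If $x$ is orthogonal to every $\mu_z$, then $\mathcal R(B,x)=\eta\sum_vvol(v)x_v^2$. Courant–Fischer gives $\lambda_k\ge\eta/(\alpha\beta)$, a contradiction. □

*Proof (of Theorem 3.3).* Let $d=8^J$ and $V=\{0,1\}^d$. In the graph $N_s$, the weight of $uv$ is the probability of obtaining $v$ from $u$ by flipping each bit independently with probability $s/2$. Its degrees are at most $1$, and its Laplacian has eigenvalue $1-(1-s)^k$ on Fourier characters of degree $k$. Set
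$$H=\sum_{j=0}^J2^jN_{8^{-j}} .$$

**The gap.** Let $cut_B\le cut_H$. Integrating over level sets gives $\mathcal R_1(B,\cdot)\le\mathcal R_1(H,\cdot)$. As in [2], we apply this to $x|x|$. For real $y,z$ we have
$$(y-z)^2\le2\big|y|y|-z|z|\big|\le2|y-z|(|y|+|z|).$$
With Cauchy–Schwarz, this gives
$$\mathcal R(B,x)\le2\sqrt2\,\|x\|_2\sum_j2^j\sqrt{\mathcal R(N_{8^{-j}},x)}.$$
For $0\le i\le J$, let $x_i$ be the part of $x$ with Fourier degrees in $(8^{i-1},8^i]$. Then
$$\mathcal R(B,x_i)\le2\sqrt2\,\|x_i\|_2^2\sum_j2^j\min\{1,8^{(i-j)/2}\}=O(2^i)\|x_i\|_2^2 .$$
The term $j=i$ of $H$ gives $\mathcal R(H,x_i)\ge2^i(1-e^{-1/8})\|x_i\|_2^2$. Therefore
$$\mathcal R(B,x)\le(J+1)\sum_i\mathcal R(B,x_i)=O(J)\sum_i\mathcal R(H,x_i)=O(J)\,\mathcal R(H,x).$$

**Trees.** Take $p=1$ for a cut approximator. In the spectral case take $p=2$, and scale $T$ so that $H\preceq Sc(T)\preceq\alpha H$. In both cases $\mathcal R_p(H,y|_V)\le\mathcal R_p(T,y)$ for all $y$, and every $1_S$ has an extension $y$ with $\mathcal R_p(T,y)\le\alpha\,cut_H(S)$.

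Each coordinate cut of $H$ has weight at most $2^d$. Extend the $d$ coordinates in this way, to obtain a map from the tree nodes to $\mathbb R^d$. Let $\ell_t$ be the $\ell_p$-distance between the images of the ends of $t$. Then $\sum_tc_t\ell_t^p\le\alpha d2^d$.

Let $\tau$ be the distance from the root under these lengths, and define $R$ by $(4R)^p=d/4$. Take the functions $(1-|\tau/R-j|)_+$ for $j\in\mathbb Z$, and split each according to the connected components of its support. Call the resulting functions $\varphi_a$. At each node they sum to $1$ and at most two are nonzero. Hence
$$\sum_a\varphi_a^p\ge\frac12,\qquad \sum_a\mathcal R_p(T,\varphi_a)\le4R^{-p}\sum_tc_t\ell_t^p=O(\alpha2^d).$$

The support of $\varphi_a$ has diameter at most $4R$ in the tree. So it meets $V$ in a set of Hamming diameter at most $d/4$, which has at most $2^{0.82d}$ points. The edge-isoperimetric inequality of the cube is $|\partial S|\ge|S|(d-\log_2|S|)$. Thus every level set $S=\{v\in V:\varphi_a(v)>z\}$ with $z\ge0$ has $|\partial S|\ge0.18\,d|S|$.

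The term $j=J$ of $H$ gives each cube edge weight at least $2^J/(4d)$. Integrating over the level sets of $\varphi_a^p$ on the cube, and using Cauchy–Schwarz when $p=2$, we get
$$\mathcal R_p(H,\varphi_a|_V)=\Omega(2^J)\sum_{v\in V}\varphi_a(v)^p .$$
Summing over $a$ gives $\alpha=\Omega(2^J)$. □

## 4 A Tree Modification Algorithm

Theorem 3.1 gives no control on the depth of its tree. To prove Theorem 3.2, we first show that bounded bottleneck depth is enough for spectral domination. We then modify the tree so that it has this property.

### 4.1 A Support Lemma

The following takes the place of the edge-path support lemma used in [1].

**Lemma 4.1.** *Let $T$ be a dyadic Steiner tree of bottleneck depth at most $h$. If a graph $B$ on $V$ routes in $T$ with congestion $K$, then $B\preceq7h5^hK\cdot Sc(T)$.*

*Proof.* We may assume $K=1$. Consider a downward path whose weights are at least $m$ and whose subpaths have at most $h$ bottlenecks each. We show by induction on its length that $\sum_t\sqrt{m/c_t}\le5^h-1$.

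The empty path is trivial. Otherwise, we may take $m$ to be the minimum weight, and split the path at its last occurrence. Subpaths before it have at most $h-1$ bottlenecks, since they can be extended to it. Weights after it are at least $2m$. So the sum is at most
$$(5^{h-1}-1)+1+(5^h-1)/\sqrt2\le5^h-1.$$

For an edge $t$ of a downward path $P$, let $m_{P,t}$ be the least weight from the top of $P$ to $t$, inclusive. The path has at most $h$ segments on which this value is constant, so $\sum_{t\in P}\sqrt{m_{P,t}/c_t}\le h5^h$. Let $\Delta_t$ be the difference of a vector $y$ across $t$. By Cauchy–Schwarz,
$$\Big(\sum_{t\in P}\Delta_t\Big)^2\le h5^h\sum_{t\in P}\sqrt{c_t/m_{P,t}}\;\Delta_t^2 .$$

Split the tree path of each edge of $B$ into two downward paths, at the cost of a factor $2$. Fix $t$ and $m$. All paths with $m_{P,t}=m$ contain the lowest edge at or above $t$ of weight at most $m$, so their total weight is at most $m$. The sum of $\sqrt{c_tm}$ over powers of two $m\le c_t$ is at most $3.5c_t$. Hence $\mathcal R(B,y|_V)\le7h5^h\mathcal R(T,y)$ for every $y$. □

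### 4.2 Preparing the Tree

Let $gap(H)\le\beta$, and take the $\alpha$-cut approximator of Theorem 3.1. Round its weights up to powers of two. Then visit the non-leaf edges from the bottom up. Contract $t$ if the edges currently directly below it have total weight less than $2c_t$. The resulting tree $T$ has three properties.

(a) $H$ routes in $T$ with congestion $1$.

(b) The edges directly below a non-leaf edge $t$ have total weight at least $2c_t$.

(c) $cut_T^*\le4\alpha\,cut_H$.

For (c), let $1_t$ be the indicator of the nodes below $t$. An optimal extension in the original tree is a constant plus a signed sum of the $1_t$ over its cut edges. Replace each contracted $t$ by the edges that were directly below it when it was contracted. These edges are all retained, and the values on $V$ do not change. The rounding and this replacement each cost a factor of at most $2$.

An **antichain** is a nonempty set of edges none of which is below another. A **tube** of length $k$ is a sequence of antichains $A_1,\dots,A_k$ such that

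- each edge of $A_{i+1}$ is strictly below an edge of $A_i$;
- sending $c_e$ units from the lower end of every $e\in A_k$ up through $A_1$ overloads no edge;
- $c(A_i)\le2c(A_k)$ for all $i$.

**Lemma 4.2.** *There is an integer $h=2^{O(\alpha\beta)}$ such that every tube in $T$ has length at most $h$.*

*Proof.* Let $f=c(A_k)$. Let $y(v)$ be the number of antichains of the tube that have an edge above the node $v$. For $uv\in E$, put $\Delta_{uv}=|y(u)-y(v)|$. By (a), $\sum_{uv}w_{uv}\Delta_{uv}\le2kf$.

Let $\ell\in[2,k/12]$ be a power of two. Compose $y$ with a $4\ell$-periodic, $1/\ell$-Lipschitz function into $[0,1]$ that equals $0$ on $[0,\ell]$ and $1$ on $[2\ell,3\ell]$. Round the result on $V$ to a set $Y$. By Lemma 3.1 and (c),
$$cut_T^*(Y)\le4\alpha\beta\sum_{uv}w_{uv}\min\{1,\Delta_{uv}^2/\ell^2\}.\tag{7}$$

Fix a positive multiple $i$ of $4\ell$ with $i+2\ell\le k$. The tube carries $f$ units between the lower ends of $A_{i+2\ell}$ and those of $A_i$. Continue this flow at both ends down to the leaves, splitting in proportion to the edge weights. By (b), a continuation uses at most a $2^{-j}$ fraction of an edge $j$ steps down. So at most $f/4$ units of the continuation from $A_i$ cross $A_{i+3}$, if that antichain exists, and likewise at the other end.

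Discard these units. At least $f/2$ units remain, joining leaves outside $Y$ to leaves in $Y$. They have congestion at most $2$, and use only nodes with $i\le y\le i+2\ell+2$. Every extension of $Y$ therefore cuts weight at least $f/4$ among these nodes.

There are at least $k/(8\ell)$ choices of $i$, and their ranges are disjoint. Thus $cut_T^*(Y)\ge kf/(32\ell)$. Multiply (7) by $\ell$ and sum over $\ell$, using $\sum_\ell\min\{\ell,\Delta^2/\ell\}\le4\Delta$. This gives $\lfloor\log_2(k/12)\rfloor\le1024\,\alpha\beta$. □

### 4.3 Sliding Edges

Call a tube *exact* if all the $c(A_i)$ are equal. Its flow then saturates every $A_i$, so its initial segments are also exact tubes. The **rank** $\rho(t)\in\{1,\dots,h\}$ is the greatest length of an exact tube with $A_1=\{t\}$.

An antichain $A$ strictly below $t$ **fills** $t$ if $c(A)=c_t$ and its full weights can be sent up through $t$ without overloading any edge. We use two facts.

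**(R)** If $t$ is filled by edges of rank at least $q$, then $\rho(t)>q$. This follows by concatenating exact tubes.

**(D)** A collection of powers of two, each at most $2^j$ and with sum at least $2^j$, has a subcollection with sum exactly $2^j$.

An edge $t$ strictly above $e$ **stops** $e$ if $c_t\le c_e$, or if $t$ is filled by edges of weight at most $c_e$ and rank at least $\rho(e)$. A dummy edge above the root stops every edge. The modification has two steps.

1. For every edge $e$ of $T$, find the lowest edge $s(e)$ that stops it.
2. Form $T'$ by moving the upper end of every $e$ to the lower end of $s(e)$, keeping its weight.

Each non-root node is attached to one of its former ancestors, so $T'$ is a dyadic Steiner tree. We say that $e$ **passes** the edges of $T$ strictly between $e$ and $s(e)$. These are all heavier than $e$. Put $\kappa=2h^2+1$.

**Lemma 4.3.** *The tree $T'$ has bottleneck depth at most $h$. It routes in $T$ with congestion $\kappa$, and $T$ routes in $T'$ with congestion $\kappa^h$.*

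*Proof.* **Depth.** Let $t$ and $e$ be consecutive bottlenecks of a downward path in $T'$. Then $c_e\le c_t$, and the edges between them are heavier than $t$. It suffices to show that $\rho(t)>\rho(e)$.

If $c_{s(e)}\le c_e$, then $s(e)=t$ and $c_e=c_t$, so $\{e\}$ fills $t$. Otherwise $s(e)$ is filled by edges of weight at most $c_e$ and rank at least $\rho(e)$. Every edge of $T$ from $s(e)$ up to $t$ lies on the corresponding path of $T'$ or is passed by an edge of that path, so it has weight at least $c_t$. By (D), a subset of the edges that fill $s(e)$ fills $t$. In both cases (R) applies.

**Routing $T'$ in $T$.** Fix $t$ and $q$, and let $Z$ be the set of edges of rank $q$ that pass $t$. Let $A\subseteq Z$ be an antichain. We claim that for every $t'$ at or below $t$, the members of $A$ strictly below $t'$ have total weight less than $c_{t'}$.

Take a lowest counterexample $t'$. These members all pass $t'$, so they are lighter than $t'$. By (D) and the choice of $t'$, some subset of them fills $t'$. Then $t'$ stops the heaviest edge of that subset, a contradiction.

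Let $Z_1$ consist of the topmost edges of $Z$, let $Z_2$ consist of the topmost remaining edges, and so on. The claim gives $c_t\ge c(Z_1)\ge c(Z_2)\ge\cdots$. It also gives $c(Z_{j+h})\le c(Z_j)/2$, since otherwise $Z_j,\dots,Z_{j+h}$ would be a tube of length $h+1$. So $c(Z)\le2hc_t$. Summing over the ranks,
$$\text{the edges that pass }t\text{ have total weight at most }2h^2c_t.\tag{8}$$
This is the first congestion bound.

**Routing $T$ in $T'$.** Let $P(a)=\{a,s(a),s(s(a)),\dots\}$. If $e^+$ is directly above $e$ in $T$, the path of $T'$ between the original ends of $e$ is $P(e)\triangle P(e^+)$. This is $\{e\}$ unless $e$ passes $e^+$.

We show that if $a$ passes $a'$, then every edge of $P(a)\triangle P(a')$ is reached from $a$ by a chain of at most $h+1-\rho(a)$ passes. The proof is by downward induction on $\rho(a)$. Let $a''$ be the last edge of $P(a')$ strictly below $s(a)$. The edge $a$ passes all members of $P(a')$ up to and including $a''$. If $s(a'')=s(a)$, we are done.

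Otherwise $a''$ passes $s(a)$. We have $c_{a''}>c_a$, so if $\rho(a'')\le\rho(a)$, then $s(a)$ would stop $a''$ as well. Hence $\rho(a'')>\rho(a)$. The remaining edges lie in $P(a'')\triangle P(s(a))$, and the induction hypothesis applies.

By (8), the edges that reach $t$ by a chain of $j$ passes have total weight at most $(2h^2)^jc_t$. Summing over $0\le j\le h$ gives congestion at most $\kappa^h$. □

*Proof (of Theorem 3.2).* Put $K=\kappa^h$ and $Q=4\alpha\kappa$. By (a), (c) and Lemma 4.3, $H$ routes in $T'$ with congestion $K$, and
$$cut_{Sc(T')}\le cut^*_{T'}\le Q\,cut_H .$$
Lemma 4.1 and (1) give
$$H\preceq7h5^hK\cdot Sc(T'),\qquad Sc(T')\preceq\beta Q\cdot H.$$
This proves (i).

For (ii), call an edge $t$ of $T'$ *redundant* if $c_t>Q\,cut_H(S_t)$. No optimal extension $y$ of an indicator cuts a redundant edge $t$. Indeed, let $z$ be an optimal extension of $1_{S_t}$, whose cost is less than $c_t$. If $y$ cut $t$, then one of $y\pm(1_t-z)$ would be a cheaper integer-valued extension.

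So contracting all redundant edges leaves $cut^*$ unchanged, and it can only increase the Schur complement. The edge above a vertex $v\in V$ has weight less than $2\,vol(v)$ and is not contracted. Every remaining edge satisfies $c_t/Q\le cut_H(S_t)\le Kc_t$. Reset its weight to $cut_H(S_t)$. We obtain a $KQ$-cut approximator $T''$ with
$$H\preceq7h5^hKQ\cdot Sc(T''),\qquad Sc(T'')\preceq\beta KQ\cdot H.$$
This proves (ii), with $\sigma(\beta)=\exp\exp\exp(O(\beta^3))$.

For the converse, let $T$ be the given tree, and scale $H$ so that $Sc(T)\preceq H\preceq\sigma\,Sc(T)$. If $cut_B\le cut_H$, then $cut_B(S_t)\le\sigma\,cut^*_T(S_t)\le\sigma c_t$ for every $t$. So $B$ routes in $T$ with congestion $\sigma$, and Lemma 4.1 gives $B\preceq7h5^h\sigma H$. □

## Conclusion

A linear generalized Cheeger inequality forces a graph to be spectrally close to one of its own maximizers. Consequently, any modification method that achieves a constant gap produces, up to constant factors, the Schur complement of a tree. These factors are at least exponential in the gap in the worst case, so graphs with a slowly growing gap can be much farther from trees than their gap suggests. It remains open whether the loss is $2^{\Theta(\beta)}$ for both cuts and quadratic forms, and whether such trees can be found in polynomial time.
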